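\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\def\R{{\cal R}}
\def\filter{{\sf filter}}
\def\ite{{\sf ite}}
\def\relu{{\sf relu}}

\begin{document}

\title{On the Reasons Behind Numeric Decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The complete reason behind a decision can be obtained as a monotone circuit by filtering a suitable circuit for the classifier. The usual route compiles the classifier into a decomposable form, which can be exponentially large. We give a route that works directly on numeric classifiers. Any feed-forward network with ReLU, sigmoid or similar activations can be converted in polynomial time into an equivalent Boolean circuit whose filtering retains every reason that interval propagation can certify. The network may have any depth and weights of either sign written in binary, and needs only an exponentially small margin. The underlying result is that such networks, when their weights are nonnegative, are no more powerful than monotone Boolean circuits. We obtain polynomial-size circuits for the complete reasons of monotone networks, decomposable networks and binary latent-tree classifiers. We also show that one hidden variable with three states can force exponential size.
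\end{abstract}

\section{Introduction}

Darwiche and Hirth~\cite{DH} showed that all sufficient reasons for a decision can be captured by one monotone circuit, which then answers queries about necessity, counterfactuals and bias. They start with a Decision-DNNF circuit for the classifier, add consensus terms, and {\em filter} the result by erasing the literals that disagree with the instance. The method has since been extended to other Boolean forms~\cite{DM,DJ}. Most classifiers are numeric, however, so they must first be compiled. This takes exponential time in the worst case~\cite{SCD,ZD}, and even a linear threshold function may have no small DNNF circuit~\cite{dC}.

Producing {\em some} small circuit for a numeric classifier is easy, but filtering it may lose reasons. Consider an admissions classifier whose features are passing an exam (\(E\)), having good grades (\(G\)) and coming from a rich hometown (\(R\)). It admits an applicant when
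\[
\sigma(2E+2G-1)+R-3/2>0,\qquad \sigma(u)=\min(\max(u,0),2).
\]
The circuit \((R\wedge(E\vee G))\vee(\neg R\wedge E\wedge G)\) makes the same decisions. Maya has all three characteristics and is admitted. Filtering by her instance leaves \(R\wedge(E\vee G)\), which suggests that her hometown was necessary. It was not: if we set \(E=G=1\) and let \(R\) range over \([0,1]\), the score stays in \([1/2,3/2]\). Propagating intervals through the numeric classifier finds a reason that the circuit has lost.

We prove that this loss can always be avoided at polynomial cost (Theorem~\ref{thm:main}). Every network with standard activations has an equivalent Boolean circuit on which filtering is at least as informative as interval propagation, for all instances at once. A converse also holds, so the two ways of producing reasons have the same power. Where interval propagation is exact, we get complete reasons without compiling into a decomposable form. The obvious construction, with a gate for each neuron and each of its possible values, is exponential since a deep network can generate exponentially many values even with small weights.

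The main work is to show that a network with nonnegative weights can be simulated by a monotone Boolean circuit of polynomial size (Theorem~\ref{thm:monotone}). Beimel and Weinreb~\cite{BW} proved this for a single threshold neuron; see also~\cite{COS}. Their result covers networks of threshold neurons, as used in~\cite{MR}, because such neurons pass only bits to each other. Our neurons pass numbers of high precision and can both amplify and saturate. The classical simulation of sigmoid networks by threshold circuits~\cite{MSS} assumes constant depth, small weights and a large margin. Our networks are special cases of monotone real circuits~\cite{Pudlak}, for which no such simulation exists in general~\cite{Rosenbloom}; see~\cite{dR} for an explicit separation between the corresponding formulas.

Section~\ref{sec:networks} defines reasons and networks, and Section~\ref{sec:interval} expresses interval propagation as a monotone network. Section~\ref{sec:monotone} turns monotone networks into monotone circuits, which Section~\ref{sec:compute} uses to compute reasons. Section~\ref{sec:study} is a case study on Bayesian network classifiers and Section~\ref{sec:conclusion} concludes.

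\section{Classifiers, Reasons and Networks}
\label{sec:networks}

We use the terminology of~\cite{DH}. A classifier is a Boolean function \(\Delta\). Terms and instances are sets of literals, and a {\em property} of instance \(\alpha\) is a term \(\tau\subseteq\alpha\). We write \(\Delta_\alpha\) for whichever of \(\Delta\) and \(\neg\Delta\) is satisfied by \(\alpha\). The {\em sufficient reasons} for the decision on \(\alpha\) are its minimal properties that imply \(\Delta_\alpha\), and the {\em complete reason} \(\R\) is their disjunction. Hence, an instance \(\beta\) satisfies \(\R\) iff \(\alpha\cap\beta\models\Delta_\alpha\).

An NNF circuit has and-gates and or-gates over literals and constants. We call it a {\em reason circuit} for \(\alpha\) if all its literals belong to \(\alpha\). Replacing every literal outside \(\alpha\) by \(0\) turns an NNF circuit \(\Gamma\) into a reason circuit, \(\filter(\Gamma,\alpha)\). Let \(\Gamma[\tau]\) be the output of \(\Gamma\) when the literals in \(\tau\) are set to \(1\) and all other literals to \(0\). The value of \(\filter(\Gamma,\alpha)\) at \(\beta\) is then \(\Gamma[\alpha\cap\beta]\).\footnote{An implicant \(\tau\) with \(\Gamma[\tau]=0\) is known in hardware design as a hazard. The connection between hazards and monotone circuits is developed in~\cite{IK}.}

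\begin{definition}[\bf Network]
A network is an acyclic graph with one output. Each node is a rational constant, a sum \(c_1u+c_2w\) with rational weights, an activation \(\sigma(u)\), or a decision \(\ite(X,u,w)\) which equals \(u\) if feature \(X\) is true and \(w\) otherwise. Here \(u\) and \(w\) are earlier nodes. The network has margin \(2^{-L}\) if its output exceeds \(2^{-L}\) in magnitude on every instance. An instance is positive iff its output is positive.
\end{definition}

An ordinary neural network reads feature \(X\) through the node \(\ite(X,1,0)\). The {\em size} of a network is its length in bits plus \(L\), so weights may be exponentially large and margins exponentially small. If the activations are piecewise linear with rational coefficients, all values are multiples of \(1/D\), where \(D\) is the product of all denominators in the network. A margin can then always be obtained by slightly shifting the output.

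We assume throughout that activations come from a fixed family of the following kind. Each activation \(\sigma\) has a description of length \(|\sigma|\), and ``polynomial'' refers to \(|\sigma|\), \(N\) and the length of any argument.

\begin{definition}[\bf Tame Activations]
\label{def:tame}
A closed interval is \(N\)-straight for \(\sigma\) if there is a slope \(p\geq0\) such that all \(u\leq u'\) in the interval satisfy
\[
p\,(u'-u)\;\leq\;\sigma(u')-\sigma(u)\;\leq\;(1+1/N)\,p\,(u'-u)+2^{-N}.
\]
A family of nondecreasing activations is tame if
\begin{enumerate}
\item \(|\sigma(0)|\) and the Lipschitz constant of \(\sigma\) are at most \(2^{|\sigma|}\);
\item \(\sigma\) can be evaluated to within \(2^{-N}\) in polynomial time;
\item \([-2^N,2^N]\) can be cut at rational points into \(N\)-straight intervals in polynomial time.
\end{enumerate}
\end{definition}

The third condition holds as soon as there are few inflection points.

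\begin{proposition}
\label{prop:tame}
Suppose a family of nondecreasing activations satisfies Conditions~1 and~2. Suppose each activation is convex or concave on each interval determined by a finite list of points, which can be approximated to within \(2^{-N}\) in polynomial time. Then the family is tame.
\end{proposition}
\begin{proof}
Let \(\Lambda=2^{|\sigma|}\) and \(\kappa=2^{-2N-1}\). Divide \([-2^N,2^N]\), implicitly, into cells of length \(2^{-N}/\Lambda\). Each cell is \(N\)-straight with \(p=0\). Set aside a constant number of cells around each listed point. On each remaining run of cells, the chord slopes of the cells form a monotone sequence in \([0,\Lambda]\).

Call a block of consecutive cells good if its extreme slopes \(p\leq p'\) satisfy \(p'\leq(1+1/N)p+\kappa\). By convexity or concavity, a good block is \(N\)-straight once its first and last cells are set aside. Bisect each run until all blocks are good. Approximate evaluation lets us do this while splitting only blocks with \(p'>(1+1/N)p+\kappa/2\). A run contains \(O(N\log(\Lambda/\kappa))\) disjoint blocks of this kind, and the bisection has polynomial depth.
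\end{proof}

Hence ReLU, leaky ReLU, the clipped ReLU of our example, sigmoid, tanh, softplus and ELU are tame. If \(\sigma\) is tame then so is its reflection \(u\mapsto-\sigma(-u)\).

\section{Interval Reasons}
\label{sec:interval}

Given a term \(\tau\), interval propagation assigns an interval to each node; see, e.g.,~\cite{Gowal}. A constant gets a single point. A sum or an activation gets the image of its input intervals. A decision \(\ite(X,u,w)\) gets the interval of \(u\) if \(X\in\tau\), that of \(w\) if \(\neg X\in\tau\), and the smallest interval containing both otherwise. The interval of a node contains its value on every instance that satisfies \(\tau\).

\begin{definition}[\bf Interval Reason]
A term is certified if its output interval is disjoint from \([-2^{-L},2^{-L}]\). The interval reason for the decision on \(\alpha\) is the disjunction of all certified properties of \(\alpha\).
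\end{definition}

The interval reason implies the complete reason. For Maya the two coincide, and this is an instance of a general fact. Call a network {\em decomposable} if the inputs of each sum share no features and the inputs of each decision on \(X\) do not mention \(X\). Call it {\em positive} if its weights are nonnegative and all its decisions have the form \(\ite(X,1,0)\). A Decision-DNNF circuit becomes a decomposable network once we write its and-gates as \(\relu(u+w-1)\) and subtract \(1/2\) from the output.

\begin{proposition}
\label{prop:exact}
In a decomposable or positive network, the interval reason for every decision is its complete reason.
\end{proposition}
\begin{proof}
Given the margin, it suffices that both endpoints of each interval are attained by instances satisfying \(\tau\). In a decomposable network this follows by induction, since instances that attain endpoints over disjoint features can be combined. In a positive network, set the features outside \(\tau\) all to false or all to true.
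\end{proof}

Intervals can only grow when we drop literals from a term. We next make this monotonicity syntactic.

\begin{definition}[\bf Monotone Network]
A monotone network has inputs with values in \(\{0,1\}\) and three kinds of gates: \(c_0+c_1u+c_2w\) with rational coefficients and \(c_1,c_2\geq0\) (either child may be absent), \(\max(u,w)\), and \(\sigma(u)\) with \(\sigma\) tame.
\end{definition}

We encode a term \(\tau\) using an input \(z_\ell\) for each literal \(\ell\), where \(z_\ell=1\) iff \(\neg\ell\notin\tau\).

\begin{proposition}
\label{prop:bounds}
Given a network, one can construct in polynomial time a monotone network with nodes \(v^+\) and \(v^-\) for each node \(v\), such that \([-v^-,v^+]\) is the interval of \(v\) under every term.
\end{proposition}
\begin{proof}
For a constant \(c\) let \(v^\pm=\pm c\). A summand \(cu\) contributes \(cu^\pm\) to \(v^\pm\) if \(c\geq0\), and \(|c|u^\mp\) otherwise. For an activation let \(v^+=\sigma(u^+)\) and \(v^-=-\sigma(-u^-)\). For a decision let
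\[
v^\pm=\max(u^\pm+Wz_X-W,\;w^\pm+Wz_{\neg X}-W),
\]
where \(W\) is at least twice the magnitude of every endpoint. Such a \(W\) has polynomially many bits. Correctness follows by induction since \(z_X\) and \(z_{\neg X}\) are never both \(0\).
\end{proof}

Even for a ReLU network, this construction mixes the convex activation \(\max(u,0)\) with the concave activation \(\min(u,0)\).

\section{From Monotone Networks to Monotone Circuits}
\label{sec:monotone}

Fix an integer \(L\geq0\) and a monotone network with nodes \(1,\ldots,s\). Children precede their parents, node \(s\) is the output, and gate \(v\) computes the function \(g_v\) of its children. We seek a monotone circuit that accepts when the output is at least \(2^{-L}\) and rejects when it is negative.

We describe the circuit as a game on an acyclic graph of positions, in the tradition of~\cite{KW,Razborov,Sokolov}. Positions where Alice moves are or-gates, positions where Bob moves are and-gates, and a player with no legal move loses. Terminal positions are labeled with inputs or constants, and Alice wins if the label evaluates to \(1\). The circuit accepts an input iff Alice has a winning strategy. Only the rules need to be efficiently computable, not the strategies.

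Alice will claim lower bounds on the values of nodes and Bob will challenge them. Stating a bound in full would require exponentially many positions. So Alice states a short window of its digits, and Bob fills in the leading digits from his own values. If this goes wrong, the players obtain a {\em hint} that their values at some node are far apart, and they start again at a coarser scale.\footnote{Examining a single weighted sum at many scales is the idea behind~\cite{BW}, and the use of residues for this purpose goes back to~\cite{GHR}.} The difficulty is that a saturating activation can absorb a large difference, so that a hint says little about the output. We show that wherever this happens, Alice can afford to state her bound in full.

\subsection{Slopes and Checkpoints}

Let \(\Lambda\geq2\) be a power of two such that every gate has \(|g_v(0)|\leq\Lambda\) and is \(\Lambda\)-Lipschitz in the maximum norm. Let \(P\) be the least power of two with \(P\geq72s^2\), and set
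\[
Q=16P,\qquad H=(4\Lambda)^s,\qquad \zeta=2^{-L}\Lambda^{-s},\qquad \epsilon_0=\zeta\Lambda^{-2s}/P.
\]
A {\em unit} is a power of two in \([\epsilon_0,H)\). There are polynomially many units.

Given an input, Bob's strategy uses the true values \(b_v\) of the nodes. Alice's strategy uses slightly smaller values: \(a_v=b_v\) at inputs and \(a_v=g_v(a)-\zeta\) at gates. By induction, \(|a_v|,|b_v|<H\) and \(b_v-a_v\leq\zeta\Lambda^v\). In particular, \(b_s\geq2^{-L}\) implies \(a_s\geq0\).

Choose \(N\geq s\) with \(2^N\geq\max(H,4/\zeta)\). The {\em breakpoints} of node \(v\) are \(-H,0,1,H\) and the cut points of Definition~\ref{def:tame} for all activations applied to \(v\). Its {\em checkpoints} are the numbers \(h-j\epsilon\), where \(h\) is a breakpoint, \(\epsilon\) is a unit and \(j\in\{0,\ldots,2P\}\). These sets have polynomial size and do not depend on the input.

Let \(\underline a_v\leq a_v<\overline a_v\) be consecutive breakpoints, and call \(\gamma_v=\overline a_v-a_v\) the {\em room} at \(v\). Rounding any \(t\in[a_v,\overline a_v]\) down to a checkpoint gives a number \(t'\) with
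\begin{equation}
t'\geq\underline a_v\quad\mbox{and}\quad t'\geq t-\gamma_v/P-\epsilon_0. \label{eq:round}
\end{equation}
To see the second inequality, take \(h=\overline a_v\) and the largest unit \(\epsilon\leq\max(\gamma_v/P,\epsilon_0)\), and note that \(2P\epsilon>\gamma_v\).

Within the available room, each gate is bounded below by a function that is almost linear. Sums over \(u\) will range over the children of the gate in question unless stated otherwise.

\begin{lemma}
\label{lem:slopes}
Each gate \(v\) has slopes \(p_{vu}\geq0\) with \(\sum_up_{vu}\leq\Lambda\) and the following property. If \(0\leq e_u\leq\gamma_u\), \(\nu_u\geq0\) and
\begin{equation}
t_u\geq\max(\underline a_u,\;a_u+e_u-\nu_u) \label{eq:lower}
\end{equation}
for every child \(u\), then
\[
g_v(t)\geq a_v+\tfrac34\zeta+\sum_up_{vu}e_u-(1+\tfrac1s)\sum_up_{vu}\nu_u.
\]
\end{lemma}
\begin{proof}
Recall that \(g_v(a)=a_v+\zeta\). For an affine gate use its weights. For a max-gate give slope \(1\) to one child with the largest \(a_u\), and slope \(0\) to the other. For an activation use the slope \(p\) of a straight interval containing \([\underline a_u,\overline a_u]\). By monotonicity we may assume equality in~(\ref{eq:lower}), so \(t_u\in[\underline a_u,a_u+e_u]\). Moving from \(a_u\) up to \(a_u+e_u\) gains at least \(pe_u\). Moving from there down to \(t_u\) loses at most \((1+1/s)p\nu_u+\zeta/4\).
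\end{proof}

\begin{definition}[\bf Reach]
The reach at node \(v\) of an increase \(d\geq0\) at gate \(o\) is
\[
f_v(o,d)=
\begin{cases}
0 & \mbox{if } v<o,\\
d & \mbox{if } v=o,\\
\sum_up_{vu}\min(\gamma_u,f_u(o,d)) & \mbox{if } v>o.
\end{cases}
\]
\end{definition}

The reach is zero at inputs, and is continuous and nondecreasing in \(d\). For gates \(o\leq v\leq k\), induction on \(k\) gives
\begin{equation}
f_k(o,d)\leq\Lambda^{k-o}d\qquad\mbox{and}\qquad f_k(o,d)\geq f_k(v,f_v(o,d)). \label{eq:reach}
\end{equation}

\subsection{Targets}

We now construct the lower bounds that Alice will claim, which we call {\em targets.} Each target is either a checkpoint, or is needed to so little precision that an error in its leading digits would have a large reach.

\begin{lemma}
\label{lem:targets}
Let \(k\) be a gate and \(\delta\geq\zeta\Lambda^{k-s}\). Let \(o<k\) be a gate, \(f_k(o,d)<\delta\), \(t_o\geq a_o+d\) and \(0\leq\rho\leq1\). There are targets \(t_v\) for the nodes \(v<k\) other than \(o\) such that
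\begin{equation}
g_k(t)\geq a_k+\tfrac34\zeta+\rho f_k(o,d)-\frac{\delta}{8s}, \label{eq:top}
\end{equation}
and each of these targets is of one of two kinds:
\begin{itemize}
\item {\em Exact:} \(t_v\) is a checkpoint of \(v\) and \(t_v\leq a_v+\rho f_v(o,d)\).
\item {\em Modular:} \(v\) is a gate and \(t_v\) is a multiple of a unit \(\epsilon_v\), with
\[
|t_v-a_v|\leq P\epsilon_v,\qquad g_v(t)\geq t_v+\zeta/2,\qquad f_k(v,P\epsilon_v)\geq\delta.
\]
\end{itemize}
The same holds without the gate \(o\), with every \(f_v(o,d)\) read as \(0\).
\end{lemma}
\begin{proof}
Call a gate \(v<k\) {\em live} if \(f_k(v,\gamma_v)\geq\delta\), and let \(\delta_v\leq\gamma_v\) be the least number with \(f_k(v,\delta_v)\geq\delta\). Call \(k\) live too, with \(\delta_k=\delta\). Let \(\delta_v=\gamma_v\) for the other gates and \(\delta_v=0\) for inputs. By~(\ref{eq:reach}), live gates have \(\delta_v\geq\zeta\Lambda^{-s}\).

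(Sensitivities)~For live \(v\) and \(u\leq v\), consider the paths from \(v\) down to \(u\) on which every node except possibly \(u\) is live. Let \(m_{vu}\) be the sum, over these paths, of the product of their slopes. Then \(m_{vv}=1\) and \(m_{vu}\leq\Lambda^s\). We claim that
\begin{equation}
m_{vu}\,\delta_u\leq\delta_v. \label{eq:sens}
\end{equation}
This is clear if \(u=v\) or \(u\) is an input. Otherwise take any \(0\leq x<\delta_u\), so that \(f_k(u,x)<\delta\). Every live \(w>u\) has \(f_w(u,x)<\delta_w\), since otherwise~(\ref{eq:reach}) would give \(f_k(u,x)\geq\delta\). Hence the increase \(x\) is not truncated by the room at \(u\) or at any live gate below \(k\). It follows that \(m_{vu}x\leq f_v(u,x)<\delta_v\), and letting \(x\) tend to \(\delta_u\) proves~(\ref{eq:sens}).

(Rounding errors)~Let \(\nu_v=2\delta_v/P+\epsilon_0\) if \(v\) is not live, and
\[
\nu_v=2\delta_v/P+\epsilon_0+(1+\tfrac1s)\sum_up_{vu}\nu_u
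\]
if it is. Unroll this recurrence and use \((1+1/s)^s<3\), then~(\ref{eq:sens}), then \(\Lambda^s\epsilon_0\leq\delta_v/P\). For live \(v\) we get
\begin{equation}
\nu_v\leq3\sum_{u\leq v}m_{vu}\,(2\delta_u/P+\epsilon_0)\leq\frac{9s\,\delta_v}{P}\leq\frac{\delta_v}{8s}. \label{eq:noise}
\end{equation}

(Targets)~Let \(e_v=\rho\min(\gamma_v,f_v(o,d))\). We choose the targets so that~(\ref{eq:lower}) holds at all nodes below \(k\). It already holds at \(o\). At an input take the exact target \(t_v=a_v\). At a gate that is not live, round \(a_v+e_v\) down to a checkpoint. This target is exact and satisfies~(\ref{eq:lower}) by~(\ref{eq:round}).

At a live gate let \(\epsilon_v\) be the power of two with \(\delta_v\leq P\epsilon_v<2\delta_v\). It is a unit since \(\zeta\Lambda^{-s}\leq\delta_v\leq2H\). Round
\[
y_v=a_v+e_v-(1+\tfrac1s)\sum_up_{vu}\nu_u
\]
down to a multiple of \(\epsilon_v\). The result is at least \(a_v+e_v-\nu_v\). If it is below \(\underline a_v\), take the exact target \(t_v=\underline a_v\). Otherwise take the result as \(t_v\). Either way~(\ref{eq:lower}) holds.

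It remains to check that the last kind of target is modular. Since \(f_k(o,d)<\delta\), (\ref{eq:reach}) gives \(e_v\leq\delta_v\). With~(\ref{eq:noise}), this yields \(|t_v-a_v|\leq\delta_v\leq P\epsilon_v\). Since \(v\neq o\) we have \(e_v\leq\sum_up_{vu}e_u\), so Lemma~\ref{lem:slopes} gives \(g_v(t)\geq y_v+\frac34\zeta\geq t_v+\zeta/2\). Moreover, \(f_k(v,P\epsilon_v)\geq f_k(v,\delta_v)\geq\delta\).

Finally, (\ref{eq:top}) follows from Lemma~\ref{lem:slopes} and~(\ref{eq:noise}) at gate \(k\), because \(\sum_up_{ku}e_u=\rho f_k(o,d)\).
\end{proof}

\subsection{Reports, Hints and Disputes}

\begin{definition}[\bf Report]
An exact report for node \(v\) is one of its checkpoints, which both players read literally. A modular report for gate \(v\) is a pair \((\epsilon,i)\) of a unit and a residue modulo \(Q\). Alice reads it as the number \(t\in\epsilon(i+Q\mathbb Z)\) with \(|t-a_v|\leq P\epsilon\), if there is one. Bob reads it as the number \(\hat t\in\epsilon(i+Q\mathbb Z)\) nearest to \(b_v\), breaking ties downward.
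\end{definition}

There are polynomially many reports. Alice's reading is unique when it exists, and every target from Lemma~\ref{lem:targets} is her reading of a report. Bob's reading always satisfies \(|\hat t-b_v|\leq Q\epsilon/2\).

\begin{definition}[\bf Hint]
A hint consists of a gate \(o\), a modular report \((d,i)\) for \(o\), and a sign, high or low. We call \(o\) its origin and \(d\) its size.
\begin{itemize}
\item Alice accepts a high hint if \(t\geq a_o+d\). Bob accepts it if \(\hat t\leq b_o\).
\item Alice accepts a low hint if \(t\leq a_o-d\). Bob accepts it if \(\hat t>b_o\).
\end{itemize}
\end{definition}

Write \(Q=2^q\). A reading of \((\epsilon,i)\) is \(\epsilon\) times an integer of magnitude at most \(QH/\epsilon_0\), which we represent in two's complement with polynomially many bits. Bits \(0,\ldots,q-1\) are fixed by the report. A {\em test} on at most three reports is an NNF circuit over the remaining bits of the modular ones. Tests need not be monotone.

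\begin{lemma}
\label{lem:dispute}
For every test one can construct in polynomial time an acyclic game, called a dispute, whose plays end in a constant or a hint. The origin of such a hint is a node with a modular report \((\epsilon,i)\) in the test, and its size is at least \(P\epsilon\). Moreover:
\begin{enumerate}
\item If Alice's readings exist and satisfy the test, she can force the outcome to be \(1\) or a hint that she accepts.
\item If Bob's readings falsify the test, he can force the outcome to be \(0\) or a hint that he accepts.
\end{enumerate}
\end{lemma}
\begin{proof}
(Rules)~The players walk down the test, with Alice choosing at or-gates and Bob at and-gates. Reaching a constant ends the play. A literal concerns a bit \(j\geq q\) of a report with unit \(\epsilon\) for some gate \(w\). Alice is taken to claim that her bit satisfies the literal, and Bob that his does not. While \(j>q\), both announce bit \(j-1\). If the announcements differ they decrease \(j\) and repeat, and otherwise they stop. The final claims differ at bit \(j\) and agree at bit \(j-1\), where for \(j=q\) the latter bit is fixed by the report.

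Let \(M=2^{j+1}\epsilon\) and \(d=M/32\), so \(d\geq P\epsilon\). Let \(I\) be the set of numbers \(\epsilon x\) where the integer \(x\) agrees with the report on bits \(0,\ldots,q-1\) and with Alice's claims on bits \(j-1\) and \(j\). This set has period \(M\), which divides \(Qd\). Alice must now name a residue \(i'\) modulo \(Q\) such that \(di'\) is within \(2d\) of \(I\). This is easy to check since \(I\) is an arithmetic progression within each period.

If \(d\geq H\), the outcome is \(1\) when \(i'\in\{0,-1\}\) and \(0\) otherwise. If \(d<H\), Bob chooses between the high hint \((d,i'+2)\) and the low hint \((d,i'-1)\), both with origin \(w\).

(Alice)~She keeps the current gate true under her readings and announces her bits truthfully. Her reading \(t\) for \(w\) then lies in \(I\), and \(|t-a_w|\leq d\). So she may name \(i'=\lfloor a_w/d\rfloor\bmod Q\). If \(d\geq H\), this residue is \(0\) or \(-1\). Otherwise she reads the two possible hints as \(d\lfloor a_w/d\rfloor+2d\) and \(d\lfloor a_w/d\rfloor-d\), and accepts both.

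(Bob)~He keeps the current gate false under his readings and announces his bits truthfully. The distance from his reading \(\hat t\) to any point of \(I\) then exceeds \(M/4\), because of bits \(j\) and \(j-1\). This distance is also a multiple of \(Q\epsilon\), so it is at least twice \(|\hat t-b_w|\). Hence \(b_w\) is at distance at least \(M/8=4d\) from \(I\), and at least \(2d\) from \(d(i'+Q\mathbb Z)\) for every legal \(i'\).

If \(d\geq H\), this rules out \(i'\in\{0,-1\}\) because \(|b_w|<H\). Otherwise let \(x\) be his reading of \((d,i')\). If \(x\leq b_w-2d\) he chooses the high hint, which he reads as \(x+2d\leq b_w\). If \(x\geq b_w+2d\) he chooses the low hint, which he reads as \(x-d>b_w\).
\end{proof}

Given reports for a gate \(v\) and its children, the {\em test of \(v\)} evaluates \(g_v(t)\) to within \(\zeta/8\) and checks that the result is at least \(t_v+\zeta/4\). It can be constructed in polynomial time. It is true when \(g_v(t)\geq t_v+\zeta/2\) and false when \(g_v(t)<t_v\).

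\subsection{The Circuit}

\begin{thm}
\label{thm:monotone}
Given a monotone network and \(L\) in unary, one can construct in polynomial time a monotone Boolean circuit that accepts whenever the network output is at least \(2^{-L}\) and rejects whenever it is negative.
\end{thm}
\begin{proof}
(Rules)~A {\em state} consists of a node \(r\), a checkpoint \(\theta\) of \(r\), a power of two \(\lambda\in[\zeta,\Lambda^sH]\), and possibly a hint with origin \(o\leq r\) and size \(d\). States are ranked lexicographically by \((-r,\lambda,-o,d)\), with an absent hint ranked lowest. The game starts with \(r=s\), \(\theta=0\), \(\lambda=\zeta\) and no hint. It proceeds from a state as follows.
\begin{enumerate}
\item If \(r\) is an input \(z\), the game ends with the label ``\(z\geq\theta\),'' which is \(0\), \(1\) or \(z\).
\item If the hint is high and \(o=r\), the players dispute the test \(t_o\geq\theta\) on the hint's report.
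\item Otherwise they begin a {\em descent.} If the hint is low, the descent begins at \(o\) with the hint's report. In the other cases it begins at \(r\) with the exact report \(\theta\).

At the current gate \(v\), Alice gives a report for each child, except that the origin of a high hint always carries the hint's report. Bob then either disputes the test of \(v\) or selects a child \(u\) other than such an origin. If \(u\) has a modular report, the descent continues at \(u\). If it has an exact report \(\theta'\), the next state has node \(u\) and checkpoint \(\theta'\). That state keeps the hint if the hint is high and \(o<u\), and has no hint otherwise.
\item If a dispute ends in a constant, so does the game. If it ends in a hint, the next state has the same \(r\) and \(\theta\) together with the new hint.
\end{enumerate}
Whenever a new state is entered, Alice names its \(\lambda\), and must do so in a way that increases the rank.

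Ranks increase and descents move to earlier nodes, so the game is acyclic. A position records only the state, the current gate, at most three reports and a position within a dispute. Each of these ranges over a set of polynomial size, so the circuit can be constructed in polynomial time.

(Bob wins if \(b_s<0\))~At each state he maintains that \(b_r<\theta\) and that he accepts the hint, if any. He then wins under Rule~1. Under Rule~2 we have \(\hat t_o\leq b_r<\theta\), so his reading falsifies the test.

In a descent he maintains \(b_v<\hat t_v\), which holds at both possible starting points. If some child has \(b_u<\hat t_u\), he selects it. This child is not the origin of a high hint, because he accepts that hint. If there is no such child, monotonicity gives
\[
g_v(\hat t)\leq g_v(b)=b_v<\hat t_v,
\]
so his readings falsify the test of \(v\) and he disputes it. By Lemma~\ref{lem:dispute}, each dispute ends in his victory or preserves his invariant.

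(Alice wins if \(a_s\geq0\))~Let \(\rho_r=1-r/(2s)\). Let \(f=f_r(o,d)\), or \(f=0\) if there is no hint. At each state she maintains that
\begin{enumerate}
\item[(a)] \(\theta\leq a_r+\rho_rf\);
\item[(b)] \(\lambda\) is the least power of two that is at least \(\max(\zeta,f)\);
\item[(c)] if there is a hint, she accepts it and \(d\geq\zeta\Lambda^{o-s}\).
\end{enumerate}
She wins under Rule~1 since \(f=0\) at inputs. Under Rule~2 we have \(\theta\leq a_r+d\leq t_o\), so her reading satisfies the test. In a descent she reports targets from Lemma~\ref{lem:targets}, applied in one of two ways.
\begin{itemize}
\item If the hint is high or absent, she takes \(k=r\), \(\delta=2\lambda\) and \(\rho=\rho_{r-1}\), with \(o\), \(d\) and \(t_o\) given by the hint when there is one. By~(b), \(f<\delta\) and \(\delta/(8s)\leq\zeta/4+f/(2s)\). So~(\ref{eq:top}) and~(a) give \(g_r(t)\geq a_r+\rho_rf+\zeta/2\geq\theta+\zeta/2\).
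\item If the hint is low, she takes \(k=o\) and \(\delta=d\), in the version of the lemma with no distinguished gate. This is allowed by~(c). Then~(\ref{eq:top}) gives \(g_o(t)\geq a_o-d+\zeta/2\geq t_o+\zeta/2\).
\end{itemize}
Her readings therefore satisfy the test at the first gate of the descent. They satisfy the test at all later gates since those have modular targets.

Suppose Bob selects a child \(u\) with an exact report. Then~(a) holds at the next state, because the target is exact and \(\rho_{r-1}\leq\rho_u\). A hint is dropped only when it contributes nothing to that target. The rank increases since \(u<r\), so Alice can name \(\lambda\) according to~(b).

Suppose instead that a dispute occurs. By Lemma~\ref{lem:dispute}, Alice wins or accepts a new hint with origin \(w\) and size \(d'\). Let \(f'=f_r(w,d')\). There are three cases.
\begin{itemize}
\item \(w=o\). Then \(d'\geq Pd\), so \(f'\geq f\) and the size increases.
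\item \(w\) has a modular target and the old hint was high or absent. Then \(d'\geq P\epsilon_w\), so \(f'\geq2\lambda>f\) and \(\lambda\) increases.
\item \(w\) has a modular target and the old hint was low. Then \(f_o(w,d')\geq d\), so \(f'\geq f\) by~(\ref{eq:reach}), and the origin decreases.
\end{itemize}
In each case \(f'\geq f\), which preserves~(a), and naming \(\lambda\) according to~(b) increases the rank. The bound on the size in~(c) is immediate in the first case. In the others it follows from \(\Lambda^{k-w}d'\geq f_k(w,d')\geq\delta\geq\zeta\Lambda^{k-s}\). Alice thus always has a legal move and wins. Since \(b_s\geq2^{-L}\) implies \(a_s\geq0\), the theorem follows.
\end{proof}

The tests contain negations, yet the final circuit has none. The classical example of this effect is Berkowitz's theorem on slice functions~\cite{Berkowitz}, where a negated input is replaced by a monotone circuit. Here each literal of a test is replaced by a monotone combination of states of higher rank.

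\section{Computing Reasons}
\label{sec:compute}

We can now convert a numeric classifier into circuits that are suitable for filtering. The conversion is done once, and each decision is then handled in time linear in the circuit size.

\begin{thm}
\label{thm:main}
Given a network for classifier \(\Delta\), one can construct in polynomial time NNF circuits \(\Gamma_1\equiv\Delta\) and \(\Gamma_0\equiv\neg\Delta\) with the following property. If instance \(\alpha\) has decision \(c\), interval reason \({\cal I}\) and complete reason \(\R\), then
\[
{\cal I}\;\models\;\filter(\Gamma_c,\alpha)\;\models\;\R.
\]
If the network is decomposable or positive, then \(\filter(\Gamma_c,\alpha)\equiv\R\).
\end{thm}
\begin{proof}
Let \(v\) be the output. Apply Theorem~\ref{thm:monotone} to \(v^-+2^{-L}\), where \(v^-\) is from Proposition~\ref{prop:bounds}. Obtain \(\Gamma_1\) from the resulting circuit by exchanging and-gates with or-gates, exchanging \(0\) with \(1\), and replacing each input \(z_\ell\) by the literal \(\neg\ell\). By De Morgan's laws, \(\Gamma_1[\tau]=1\) if the lower endpoint of the output interval under \(\tau\) exceeds \(2^{-L}\), and \(\Gamma_1[\tau]=0\) if that endpoint is at most \(0\).

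Under a complete instance all intervals are points, so \(\Gamma_1\equiv\Delta\). Now let \(\alpha\) be positive. If \(\beta\) satisfies a certified property \(\tau\) of \(\alpha\), then \(\Gamma_1[\alpha\cap\beta]\geq\Gamma_1[\tau]=1\). If \(\Gamma_1[\alpha\cap\beta]=1\), the output is positive on all instances satisfying \(\alpha\cap\beta\), so \(\beta\models\R\). Circuit \(\Gamma_0\) is obtained in the same way from \(v^+\). The last claim follows from Proposition~\ref{prop:exact}.
\end{proof}

The last claim extends the construction of~\cite{DH} from Decision-DNNF circuits to networks with weights and activations, at polynomial instead of linear cost. The query algorithms of~\cite{DH} for necessity, counterfactuals and decision bias use only the monotonicity of the reason circuit, so they apply unchanged.

The theorem also extends to some other common nodes. Call an activation {\em unimodal} if it is nonincreasing up to a point \(m\) and nondecreasing afterwards, and if \(\sigma_\uparrow(u)=\sigma(\max(u,m))\) and \(\sigma_\downarrow(u)=\sigma(\min(-u,m))\) are tame. GELU and SiLU are examples.

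\begin{proposition}
Theorem~\ref{thm:main}, apart from its last claim, remains true with unimodal activations and with products of two nodes, provided all interval endpoints have magnitude at most \(2^L\).
\end{proposition}
\begin{proof}
Only Proposition~\ref{prop:bounds} needs to change. For a unimodal activation,
\[
v^+=\max(\sigma_\uparrow(u^+),\sigma_\downarrow(u^-)),\qquad v^-=\sigma(m)-\sigma_\uparrow(-u^-)-\sigma_\downarrow(-u^+).
\]
For \(v=uw\), writing \([x]\) for \(x\) clipped to \([0,2^L]\),
\[
v^+=\max([u^+][w^+],\,[u^-][w^-])-[-u^-][-w^+]-[-u^+][-w^-],
\]
and \(v^-\) is obtained by exchanging \(w^+\) and \(w^-\). Clip to \([\kappa,2^L]\) instead, for a small \(\kappa>0\), and write each product as the exponential of a sum of logarithms. The clipped logarithm, the clipped exponential and their reflections are tame, so we get a monotone network. The exact formulas have Lipschitz constants with polynomially many bits. Hence polynomially many bits for \(\kappa\) and \(\sigma(m)\) keep the error at the output below \(2^{-L-2}\). Now apply Theorem~\ref{thm:monotone} with offset \(2^{-L-1}\) and parameter \(L+2\).
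\end{proof}

Theorem~\ref{thm:main} has a converse. It shows that no choice of tame activations, weights or architecture lets interval propagation certify reasons more than polynomially more succinctly than filtering does.

\begin{thm}
Suppose the family of activations includes ReLU. For any classifier \(\Delta\) and any set \({\cal T}\) of its implicants, the following are polynomially related:
\begin{enumerate}
\item the least size of a network for \(\Delta\) that certifies every term in \({\cal T}\);
\item the least size of an NNF circuit \(\Gamma\equiv\Delta\) with \(\Gamma[\tau]=1\) for every \(\tau\in{\cal T}\).
\end{enumerate}
\end{thm}
\begin{proof}
One direction is the construction of \(\Gamma_1\) above. For the other, assume the gates of \(\Gamma\) have two inputs. Replace literals by decisions between \(1\) and \(0\), and-gates by \(\relu(u+w-1)\), and or-gates by \(1-\relu(1-u-w)\). By induction, the lower endpoint of the output interval under \(\tau\) is \(\Gamma[\tau]\). Subtracting \(1/2\) gives the required network, with margin \(1/4\).
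\end{proof}

\section{Latent-Tree Classifiers}
\label{sec:study}

We return to the Bayesian network classifiers that motivated~\cite{DH}. A {\em latent-tree classifier} is a tree-shaped Bayesian network whose root is a binary class variable, whose leaves are the features, and whose other variables are hidden. An instance is positive when the posterior odds of the class reach a threshold. We assume that the parameters and the threshold are positive rationals. These classifiers are compiled in~\cite{SCD} into decision diagrams that can be exponentially large.

\begin{thm}
If all variables of a latent-tree classifier are binary, one can construct in polynomial time two NNF circuits whose filterings are the complete reasons for all its decisions.
\end{thm}
\begin{proof}
For a variable \(V\) that is not a leaf, let \(y_V\) be the log-likelihood ratio of the features below \(V\), comparing \(V=1\) with \(V=0\). It is a sum with one term for each child. A leaf \(X\) contributes a decision on \(X\) between two constants. A hidden child \(U\) contributes \(\sigma_{p,p'}(y_U)\), where \(p=\Pr(U\mid V)\), \(p'=\Pr(U\mid\neg V)\) and
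\[
\sigma_{p,p'}(y)=\ln\frac{pe^y+1-p}{p'e^y+1-p'}.
\]
Since \(\sigma_{p,p'}=-\sigma_{p',p}\), we only need activations with \(p\geq p'\). Let \(c\) and \(c'\) be the log-odds of \(p\) and \(p'\). The derivative of \(\sigma_{p,p'}\) is the logistic function at \(y+c\) minus the logistic function at \(y+c'\). It lies in \([0,1]\), is nondecreasing up to \(-(c+c')/2\), and is nonincreasing afterwards. These activations are therefore tame by Proposition~\ref{prop:tame}.

Add a constant at the root so that the output is the logarithm of the posterior odds divided by the threshold. This quotient is a rational with polynomially many bits. So for some polynomial \(L\), the output is either \(0\) or at least \(4\cdot2^{-L}\) in magnitude. Add \(2\cdot2^{-L}\) to it, and round the constants to rationals with total error below \(2^{-L}\). We get a decomposable network for the classifier with margin \(2^{-L}\), and Theorem~\ref{thm:main} applies.
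\end{proof}

That intervals propagate exactly through binary trees is familiar from credal networks~\cite{FZ}. What the theorem adds is the Boolean circuit. The restriction to binary variables cannot be relaxed.

\begin{thm}
\label{thm:three}
There are latent-tree classifiers with \(n\) features, one hidden variable with three states, and parameters of polynomial length, for which the complete reason behind some decision requires reason circuits of size \(2^{n^{\Omega(1)}}\).
\end{thm}
\begin{proof}
Alon and Boppana~\cite{AB} proved that for \(k=\lfloor\frac14(m/\log m)^{2/3}\rfloor\), monotone circuits that detect a \(k\)-clique in a graph on \(m\) vertices have size \(2^{\Omega((m/\log m)^{1/3})}\).

Let \(b=2m\). Introduce a feature of weight \(b^u+b^v\) for each pair of vertices \(u,v\in\{1,\ldots,m\}\), and a feature of weight \((k-1)b^u+1\) for each vertex \(u\). Let \(S(\beta)\) be the total weight of the true features in \(\beta\), and let \(T=m-k+(k-1)\sum_ub^u\). No carries occur in base \(b\). So \(S(\beta)=T\) iff exactly \(m-k\) vertex features are true and the true pair features form a clique on the other \(k\) vertices.

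Let \(1/\eta\) be \(T\) plus the sum of all weights. The hidden variable has states \(h\in\{-1,0,1\}\), is the only child of the class, and is the parent of all features. A feature of weight \(w\) has odds \(e^{h\eta w}\) given \(h\). Then \(\Pr(\beta\mid h)=c_he^{h\eta S(\beta)}\), where \(4^{-n}\leq c_h\leq1\). Give joint mass proportional to \(e^{-h\eta T}/c_h\) to the positive class with \(h=\pm1\), and proportional to \((2+\eta^2/2)/c_0\) to the negative class with \(h=0\). The posterior odds are
\[
\frac{2\cosh(\eta(S(\beta)-T))}{2+\eta^2/2}.
\]
They are at most \(1-\eta^2/5\) if \(S(\beta)=T\), and at least \(1+\eta^2/5\) otherwise. With threshold \(1\), we can thus replace all parameters by positive rationals of polynomial length without changing any decision.

The instance with all features false is positive. Its complete reason is falsified by \(\beta\) iff some subset of the true features of \(\beta\) has weight \(T\). Negating a reason circuit for it and setting all vertex features to true therefore gives a monotone circuit, no larger, that detects \(k\)-cliques.
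\end{proof}

This classifier is also computed by the network \(\relu(S-T)+\relu(T-S)-1/2\). Hence the last claim of Theorem~\ref{thm:main} fails for general networks, even with two ReLU units.

\section{Conclusion}
\label{sec:conclusion}

We showed that monotone networks with tame activations can be simulated by monotone Boolean circuits of polynomial size, regardless of depth. As a result, the reasons that interval propagation certifies in a numeric classifier can be obtained by filtering a small Boolean circuit. This yields complete reasons for positive networks, decomposable networks and binary latent trees.

These are results about representation, and they have limits. Our polynomial has high degree, and a single sufficient reason is found faster by propagating intervals directly, as is done for monotone classifiers in~\cite{MS}. We need an exponentially small margin for smooth activations. We also do not cover max-pooling, whose intervals involve both the minimum and the maximum of two nodes.

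\begin{thebibliography}{99}

\bibitem{AB} N.~Alon and R.~B. Boppana, `The monotone circuit complexity of Boolean functions', {\em Combinatorica}, {\bf 7}, 1--22, (1987).

\bibitem{BW} A.~Beimel and E.~Weinreb, `Monotone circuits for monotone weighted threshold functions', {\em Inf. Process. Lett.}, {\bf 97}, 12--18, (2006).

\bibitem{Berkowitz} S.~J. Berkowitz, `On some relationships between monotone and non-monotone circuit complexity', Technical report, University of Toronto, (1982).

\bibitem{COS} X.~Chen, I.~C. Oliveira, and R.~A. Servedio, `Addition is exponentially harder than counting for shallow monotone circuits', in {\em STOC}, (2017).

\bibitem{DH} A.~Darwiche and A.~Hirth, `On the reasons behind decisions', in {\em ECAI}, (2020).

\bibitem{DJ} A.~Darwiche and C.~Ji, `On the computation of necessary and sufficient explanations', in {\em AAAI}, (2022).

\bibitem{DM} A.~Darwiche and P.~Marquis, `On quantifying literals in Boolean logic and its applications to explainable AI', {\em J. Artif. Intell. Res.}, {\bf 72}, (2021).

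\bibitem{dC} A.~de~Colnet, `A lower bound on DNNF encodings of pseudo-Boolean constraints', in {\em SAT}, (2020).

\bibitem{dR} S.~F. de~Rezende, O.~Meir, J.~Nordstr\"om, T.~Pitassi, R.~Robere, and M.~Vinyals, `Lifting with simple gadgets and applications to circuit and proof complexity', in {\em FOCS}, (2020).

\bibitem{FZ} E.~Fagiuoli and M.~Zaffalon, `2U: An exact interval propagation algorithm for polytrees with binary variables', {\em Artif. Intell.}, {\bf 106}, 77--107, (1998).

\bibitem{GHR} M.~Goldmann, J.~H{\aa}stad, and A.~Razborov, `Majority gates vs. general weighted threshold gates', {\em Comput. Complexity}, {\bf 2}, 277--300, (1992).

\bibitem{Gowal} S.~Gowal et al., `On the effectiveness of interval bound propagation for training verifiably robust models', arXiv:1810.12715, (2018).

\bibitem{IK} C.~Ikenmeyer, B.~Komarath, C.~Lenzen, V.~Lysikov, A.~Mokhov, and K.~Sreenivasaiah, `On the complexity of hazard-free circuits', {\em J. ACM}, {\bf 66}(4), (2019).

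\bibitem{KW} M.~Karchmer and A.~Wigderson, `Monotone circuits for connectivity require super-logarithmic depth', {\em SIAM J. Discrete Math.}, {\bf 3}, 255--265, (1990).

\bibitem{MSS} W.~Maass, G.~Schnitger, and E.~D. Sontag, `On the computational power of sigmoid versus Boolean threshold circuits', in {\em FOCS}, (1991).

\bibitem{MS} J.~Marques-Silva, T.~Gerspacher, M.~C. Cooper, A.~Ignatiev, and N.~Narodytska, `Explanations for monotonic classifiers', in {\em ICML}, (2021).

\bibitem{MR} D.~Mikulincer and D.~Reichman, `Size and depth of monotone neural networks: Interpolation and approximation', in {\em NeurIPS}, (2022).

\bibitem{Pudlak} P.~Pudl\'ak, `Lower bounds for resolution and cutting plane proofs and monotone computations', {\em J. Symb. Log.}, {\bf 62}, 981--998, (1997).

\bibitem{Razborov} A.~A. Razborov, `Unprovability of lower bounds on circuit size in certain fragments of bounded arithmetic', {\em Izvestiya: Mathematics}, {\bf 59}, 205--227, (1995).

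\bibitem{Rosenbloom} A.~Rosenbloom, `Monotone real circuits are more powerful than monotone Boolean circuits', {\em Inf. Process. Lett.}, {\bf 61}, 161--164, (1997).

\bibitem{SCD} A.~Shih, A.~Choi, and A.~Darwiche, `A symbolic approach to explaining Bayesian network classifiers', in {\em IJCAI}, (2018).

\bibitem{Sokolov} D.~Sokolov, `Dag-like communication and its applications', in {\em CSR}, (2017).

\bibitem{ZD} Y.~Zhang and A.~Darwiche, `Scaling the explanation of multi-class Bayesian network classifiers', arXiv:2603.14594, (2026).

\end{thebibliography}

\end{document}
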